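# Heavy-tailed trial steps accelerate hyperplane projection methods for smooth monotone equations with an interior solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

With bounded trial steps, spectral gradient projection methods for monotone equations need order $\varepsilon^{-2}$ iterations in the worst case to reach residual $\varepsilon$. We break this barrier by changing only the choice of the trial step. It is drawn from a Pareto law and accepted if it is at most a small fixed fraction of a spectral quotient. For a relax factor $\gamma\in(0,2)$, put $a(\gamma)=\pi/(2\arccos(\sqrt\gamma/2))$, and let the Pareto index $a$ lie in $(a(\gamma),2)$. Suppose that the mapping is monotone and Lipschitz, that its Jacobian is Lipschitz, and that some solution is interior to the feasible set. Then, for every $\delta>0$, the expected number of evaluations is $O(\varepsilon^{-(7a-4)/(3a-1)-\delta})$, independently of the dimension. The exponent can be made smaller than $2$ for every $\gamma$, and arbitrarily close to $3/2$ for small $\gamma$. Near such a solution, under an error bound with condition number $\kappa$, the cost of halving the error falls from order $\kappa^2$ to $O(\kappa^{a+\delta})$. The threshold $a(\gamma)$ in this local estimate is sharp among all rules whose update step is at least $\gamma$ times the trial step.

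**Keywords:** monotone equations; spectral gradient method; projection method; relax factor; random step sizes; evaluation complexity

## 1 Introduction

We study the constrained equations CES$(F,C)$,

$$F(x^*)=0,\qquad x^*\in C, \tag{1}$$

where $F:R^n\to R^n$ is monotone and $C$ is closed and convex. A large family of matrix-free methods for (1) descends from the hyperplane projection method of Solodov and Svaiter [1]. Its spectral gradient members [2, 3] have the form

$$z_k=x_k-\alpha_kF(x_k),\qquad x_{k+1}=P_C[x_k-\beta_kF(z_k)]. \tag{2}$$

The trial step $\alpha_k$ comes from a Barzilai-Borwein (BB) quotient [4] and a line search, and $\beta_k$ is set by a relaxed projection onto a separating hyperplane. For $C=R^n$ and $\beta_k=\alpha_k$, (2) is the extragradient method [5].

Liu and Duan [3] proved that two such methods converge linearly under an error bound, in analogy with the theorem of Dai and Liao [6] for the BB method. They also used a relax factor $\gamma\in(0,2)$, on numerical grounds, to gain speed. Their analysis leaves two questions open. Can long trial steps make (2) provably faster? If so, what is the role of $\gamma$?

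The standard guarantees for (2) are $O(\varepsilon^{-2})$ iterations for residual $\varepsilon$, and $O(\kappa^2\log(1/\varepsilon))$ under an error bound with condition number $\kappa$. For the extragradient method with a constant step, the first is tight even for mappings with a Lipschitz Jacobian [7]. For the BB method itself, the worst asymptotic rate is that of steepest descent [8]. Anchored methods need only about $\varepsilon^{-1}$ evaluations when $C=R^n$ [9, 10], but they use an additional search direction and are not of the form (2).

Acceleration by step sizes alone is known in minimization. Random steps achieve it for quadratic [11] and separable [12] functions. The work closest to ours is that of Wu, Zheng, Cai and Luo [13] on unconstrained *biaffine* saddle point problems. They give deterministic power-law schedules for the extragradient method, with complexity exponent nearly $3/2$ for equal steps, which they show is tight, and nearly $1$ for unequal steps. The use of a power law and these two biaffine exponents are due to them. To our knowledge, no exponent below $2$ was known for (2) on general smooth monotone mappings.

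We obtain such an exponent by drawing the trial steps independently from a Pareto law and discarding those that fail a classical test. Put

$$a(\gamma)=\frac{\pi}{2\arccos(\sqrt\gamma/2)}\in(1,2). \tag{3}$$

For a Pareto index $a\in(a(\gamma),2)$, a sufficiently small test tolerance and any $\delta>0$, we prove the following.

1. If $F$ and $F'$ are Lipschitz and some solution is interior to $C$, then residual $\varepsilon$ is reached after $O(\varepsilon^{-(7a-4)/(3a-1)-\delta})$ evaluations in expectation (Theorem 3.1). The bound is global and does not involve $n$.
2. Near such a solution, under an error bound, convergence is linear with factor $\exp(-c\kappa^{-a-\delta})$ (Theorem 3.2).
3. No rule with $\beta_k\ge\gamma\alpha_k$ has a worst-case exponent of $\kappa$ below $a(\gamma)$ (Theorem 4.1).

Thus the classical range $0<\gamma<2$ is also the range in which $a(\gamma)<2$, and the best exponents come from under-relaxation.

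The difficulty in the nonlinear case is that a long step can multiply the residual, and all linearization errors, by a large factor. We do not prevent these bursts. We use the decrease of the distance to a solution to control their effect, and show by induction on scales that long steps are acceptable at most iterations.

Section 2 states the methods and proves global convergence. Section 3 contains the rates, Section 4 gives worst-case examples, and Section 5 concludes.

## 2 Algorithm and convergence analysis

Let $C^*$ be the solution set of (1), $P_C$ the Euclidean projection onto $C$, and $N(x,r)$ the closed ball with center $x$ and radius $r$. We use the following assumptions.

(A1) $C^*$ is nonempty.

(A2) $F$ is monotone on $R^n$ and Lipschitz continuous with constant $L$.

(A3) $F$ is differentiable and $\|F'(x)-F'(y)\|\le M\|x-y\|$ for all $x,y\in R^n$.

The number $\eta_0\in(0,1/8]$ below depends only on $\gamma$ and $a$. It is fixed in the proofs of Lemmas 2.1 and 3.2.

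**Algorithm 2.1**

Step 0. Choose $x_0\in C$, $\gamma\in(0,2)$, $a\in(a(\gamma),2)$ and $\eta\in(0,\eta_0]$. Put $\theta=\eta/(4L)$ and $k:=0$.

Step 1. If $F(x_k)=0$, stop.

Step 2. Draw $\alpha_k$, independently of the past, from the law $\Pr(\alpha_k>s)=(\theta/s)^a$, $s\ge\theta$. Put $z_k=x_k-\alpha_kF(x_k)$.

Step 3. Accept the trial step if

$$\|F(z_k)-F(x_k)\|\le\eta\|F(x_k)\|. \tag{4}$$

Otherwise put $x_{k+1}=x_k$, increase $k$ by one and return to Step 1.

Step 4. Put $x_{k+1}=P_C[x_k-\beta_kF(z_k)]$, where

$$\beta_k=\gamma\xi_k,\qquad \xi_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}.$$

Increase $k$ by one and return to Step 1.

**Algorithm 2.2** This is Algorithm 2.1 with $\beta_k=\gamma\alpha_k$ in Step 4.

**Remark 2.1** Step 4 of Algorithm 2.1 is the update of [3]. Test (4) goes back to Khobotov [14]. With $s=z_k-x_k$ and $y=F(z_k)-F(x_k)$ it reads $\alpha_k\le\eta\|s\|/\|y\|$, and $\|s\|/\|y\|$ is the geometric mean of the two BB steps. So the spectral quotient serves as a ceiling for the step. An iteration costs at most two evaluations of $F$ and one projection. Neither $F'$ nor $M$ is used.

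All results below hold for both algorithms. A sequence that stops is continued as a constant sequence. In the lemmas and proofs we take $L=1$, which amounts to dividing $F$, $M$ and $\varepsilon$ by $L$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $\gamma,a,\eta$ and, where it appears, $\delta$.

Write $g_k=F(x_k)$, and let $E_k$ be the expectation given $\alpha_0,\dots,\alpha_{k-1}$. For an accepted step put

$$d_k=\alpha_k\|g_k\|,\qquad w_k=x_k-\beta_kF(z_k),\qquad \Delta_k=\|w_k-x_{k+1}\|.$$

For a rejected step put $\beta_k=d_k=\Delta_k=0$.

**Lemma 2.1** *Suppose that* (A2) *holds. Every accepted step satisfies*

$$\beta_k/\alpha_k\in\Gamma:=[\gamma(1-2\eta),\gamma(1+2\eta)]\subset[\gamma/2,\,1+\gamma/2]. \tag{5}$$

*If $r\ge0$ and $N(y,r)\subset C$, then, with $c_0=\gamma(2-\gamma)/4$,*

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-c_0d_k^2-2r\Delta_k+2\beta_k\|F(y)\|\big(\|x_k-y\|+d_k\big). \tag{6}$$

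*Proof* Choose $\eta_0$ so that $\gamma(1+2\eta)(1+\eta)^2\le2(1-\eta)-(2-\gamma)/2$ for $\eta\le\eta_0$. This gives the inclusion in (5). By (4),

$$\Big|\frac{\xi_k}{\alpha_k}-1\Big|=\frac{|\langle F(z_k),F(z_k)-g_k\rangle|}{\|F(z_k)\|^2}\le\frac{\eta}{1-\eta}\le2\eta,$$

which proves (5).

Inequality (6) is trivial for a rejected step. For an accepted one, (4) and (5) give

$$2\beta_k\langle F(z_k),x_k-z_k\rangle-\beta_k^2\|F(z_k)\|^2\ge\tfrac12(2-\gamma)\alpha_k\beta_k\|g_k\|^2\ge c_0d_k^2.$$

Monotonicity gives $\langle F(z_k),z_k-y\rangle\ge-\|F(y)\|(\|x_k-y\|+d_k)$. Expanding the square, we see that $\|w_k-y\|^2$ is at most the right side of (6) without the term $-2r\Delta_k$.

If $\Delta_k>0$, the point $y+r(w_k-x_{k+1})/\Delta_k$ lies in $C$. The projection inequality then gives $\langle w_k-x_{k+1},x_{k+1}-y\rangle\ge r\Delta_k$. Hence $\|x_{k+1}-y\|^2\le\|w_k-y\|^2-2r\Delta_k$. □

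The next lemma bounds the displacement over a period by the residual at its beginning, however large the residual becomes in between.

**Lemma 2.2** *Suppose that* (A2) *holds. For $i\le j$,*

$$\|x_j-x_i\|+\|x_{j+1}-x_i\|+d_j\le K\|g_i\|\sum_{l=i}^j\alpha_l.$$

*Proof* Put $u_j=\|x_j-x_i\|$, $b_j=\beta_j\|g_i\|$ and $K_0=\sqrt{2/c_0}\ge1$. Apply (6) with $y=x_i$ and $r=0$. Since $2b_jd_j\le c_0d_j^2/2+K_0^2b_j^2$, we get

$$u_{j+1}^2+\tfrac12c_0d_j^2\le(u_j+K_0b_j)^2.$$

So $u_{j+1}\le u_j+K_0b_j$ and $d_j\le K_0(u_j+K_0b_j)$. The claim follows from $u_i=0$ and $\beta_l\le2\alpha_l$. □

Let $T_\varepsilon$ be the first $k$ with $\|F(x_k)\|\le\varepsilon$.

**Theorem 2.1** *Suppose that* (A1) *and* (A2) *hold, $x^*\in C^*$ and $\|x_0-x^*\|\le R$. Then $\|x_k-x^*\|$ is nonincreasing, $\{x_k\}$ converges almost surely to a solution of* CES$(F,C)$, *and $E\,T_\varepsilon\le K(LR/\varepsilon)^2$.*

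*Proof* Take $y=x^*$ in (6). This gives the first claim. It also shows that, if $N(x^*,r)\subset C$, then

$$c_0\sum_kd_k^2+2r\sum_k\Delta_k\le R^2. \tag{7}$$

By Lipschitz continuity every $\alpha_k\le\eta$ is accepted, so $E_kd_k^2\ge c\|g_k\|^2$. Hence $E\sum_k\|g_k\|^2\le KR^2$. This bounds $E\,T_\varepsilon$ and shows that $g_k\to0$ almost surely. On that event the bounded sequence $\{x_k\}$ has a cluster point in $C^*$. Its distance to that point is nonincreasing, so it converges. □

## 3 Convergence rate

If $F$ is affine with matrix $A$ and $C=R^n$, then $g_{k+1}=q_k(A)g_k$, where

$$q_k(\lambda)=1-\beta_k\lambda+\alpha_k\beta_k\lambda^2.$$

For $\beta_k=\gamma\alpha_k$ and $\omega>0$ we have $\log|q_k(i\omega)|=\psi_\gamma(\alpha_k\omega)$, where

$$\psi_\gamma(x)=\tfrac12\log\big(1-\gamma(2-\gamma)x^2+\gamma^2x^4\big).$$

On $(0,\infty)$ this function changes sign exactly once, from negative to positive. The threshold (3) comes from the following integral.

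**Lemma 3.1** *Let $\varphi=\arccos(\sqrt\gamma/2)$ and $0<a<2$. Then*

$$\int_0^\infty\psi_\gamma(x)x^{-1-a}\,dx=\frac{\pi\gamma^{a/2}\cos(a\varphi)}{a\sin(\pi a/2)}.$$

*The integral vanishes for $a=a(\gamma)$ and is negative for $a(\gamma)<a<2$.*

*Proof* With $v=\gamma x^2$ we have $\psi_\gamma(x)=\log|1+e^{2i\varphi}v|$. Integration by parts and Euler's beta integral give

$$\int_0^\infty\log(1+\zeta v)v^{-1-s}\,dv=\frac{\pi\zeta^s}{s\sin\pi s}\qquad(0<s<1,\ |\arg\zeta|<\pi).$$

Take real parts with $\zeta=e^{2i\varphi}$ and $s=a/2$. □

We need a version of this negativity that survives rejections and holds on sets of complex numbers. For $0<\omega\le1$, the *band of scale* $\omega$ is

$$B(\omega)=\{\lambda:\ \omega/(1+\eta)\le|\lambda|\le\omega,\ \ 0\le\operatorname{Re}\lambda\le\sqrt\gamma\,|\lambda|/2\}.$$

The arc $B_*=\{\lambda:|\lambda|=1,\ \operatorname{Re}\lambda\ge\sqrt\gamma/2\}$ is also called a band, of scale $1$. For a band $B$ put

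$$m_B(\alpha)=\max\{|1-\gamma'\alpha\lambda+\gamma'\alpha^2\lambda^2|:\ \lambda\in B,\ \gamma'\in\Gamma\}.$$

**Lemma 3.2** *Let $B$ be a band of scale $\omega$, let $y>0$, and let $S$ be a Borel set with $[\theta,y]\subset S\subset[\theta,(1+\eta)y]$, where a reversed interval is empty. Let $\alpha$ have the law of Step* 2. *Put $Y=m_B(\alpha)^\eta$ if $\alpha\in S$, and $Y=1$ otherwise. Then $EY\le1$ and $E(1-Y)_+\le K\omega^a$. If $y\ge2\theta$, then*

$$EY\le\exp\big(-c\,\omega^a\min\{1,\omega y\}^{2-a}\big). \tag{8}$$

*Proof* In this proof $x_1,c_1,K_1$ denote positive constants independent of $\eta$. For $\alpha\lambda=ue^{i\chi}$,

$$|1-\gamma'\alpha\lambda+\gamma'\alpha^2\lambda^2|^2=e^{2\psi_{\gamma'}(u)}-2\gamma'u\cos\chi\,(1+\gamma'u^2-2u\cos\chi). \tag{9}$$

First let $B=B(\omega)$. There $0\le\cos\chi\le\sqrt{\gamma'}$, so the subtracted term in (9) is nonnegative. Hence $m_B(\alpha)=m(\alpha\omega)$, where $m(x)$ is the maximum of $e^{\psi_{\gamma'}(u)}$ over $\gamma'\in\Gamma$ and $x/(1+\eta)\le u\le x$.

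Put $G=(m^\eta-1)/\eta$. By (5) and $\eta\le1/8$,

$$|G(x)|\le K_1\min\{x^2,\sqrt x\}\quad(x>0),\qquad G(x)\le-c_1x^2\quad(0<x\le x_1).$$

As $\eta\to0$, $G$ tends to $\psi_\gamma$ pointwise, and therefore in $L^1(x^{-1-a}dx)$ by dominated convergence. Moreover,

$$EY-1=\eta a\theta^a\omega^aI,\qquad I=\int_{\omega S}G(x)x^{-1-a}\,dx.$$

Let $y\ge2\theta$. If $\omega y\le x_1/2$, then $G\le-c_1x^2$ on $\omega S$, and $\omega S$ contains $[\omega y/2,\omega y]$. Thus $I\le-c(\omega y)^{2-a}$.

If $\omega y>x_1/2$, compare $I$ with $J(\omega y)$, where $J(s)=\int_0^s\psi_\gamma(x)x^{-1-a}dx$. By Lemma 3.1 and the single sign change, $\sup_{s\ge x_1/2}J(s)<0$. Since $\theta\omega\le\eta$,

$$|I-J(\omega y)|\le\int_0^\infty\frac{|G-\psi_\gamma|}{x^{1+a}}\,dx+\int_0^\eta\frac{|\psi_\gamma|}{x^{1+a}}\,dx+\eta\sup_{x>0}\frac{|\psi_\gamma(x)|}{x^a}.$$

The right side does not depend on $\omega,y,S$ and tends to zero with $\eta$. So $I\le-c$ if $\eta_0$ is small. This proves (8) for $B(\omega)$.

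Now let $B=B_*$ and $G=(m_B^\eta-1)/\eta$. After adjusting the constants, (9) gives $G(\alpha)\le-c_1\alpha$ for $\alpha\le x_1$, and $G(\alpha)\le K_1\sqrt\alpha$ for $\alpha>x_1$. Take $\eta_0\le x_1$. For $y\ge2\theta$,

$$I\le-c_1\int_\theta^{2\theta}\alpha^{-a}d\alpha+K_1\int_{x_1}^\infty\alpha^{-1/2-a}d\alpha.$$

Since $a>1$ and $\theta=\eta/4$, this is at most $-1$ if $\eta_0$ is small. So (8) holds again.

If $y<2\theta$, then $S\subset[0,x_1]$ and $Y\le1$. Thus $EY\le1$ in all cases. Finally, for $B(\omega)$ we have $(1-Y)_+\le K\min\{1,\alpha^2\omega^2\}$, whose mean is at most $K\omega^a$. For $B_*$ this last bound is trivial. □

We shall use two known facts.

(F1) *The theorem of Crouzeix and Palencia* [15]. If a rational function $f$ has no pole in the numerical range of a matrix $A$, then $\|f(A)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on that range.

(F2) *The one-sided maximal inequality.* Let $f_j\ge0$ and $s>0$. The number of $k$ such that $\sum_{j=k-h}^{k-1}f_j>hs$ for some $1\le h\le k$ is at most $\sum_jf_j/s$. To see this, cover any finite set of such $k$ by disjoint intervals $(k-h,k]$, starting from its largest element.

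**Theorem 3.1** *Suppose that* (A1)-(A3) *hold and that $N(x^*,L/M)\subset C$ for some $x^*\in C^*$; for $M=0$ this means $C=R^n$. Let $\|x_0-x^*\|\le R$ and $0<\varepsilon\le LR$. Then, for every $\delta>0$,*

$$E\,T_\varepsilon\le K\Big(\frac{LR}{\varepsilon}\Big)^{\delta}\left[\Big(\frac{LR}{\varepsilon}\Big)^{a}+\Big(\frac{LR}{\varepsilon}\Big)^{2}\Big(\frac{M\varepsilon}{L^2}\Big)^{\frac{2-a}{3a-1}}\right], \tag{10}$$

*where $K$ depends only on $\gamma,a,\eta,\delta$. In particular, $E\,T_\varepsilon=O(\varepsilon^{-(7a-4)/(3a-1)-\delta})$ as $\varepsilon\to0$.*

Since $M$ may be enlarged, the theorem applies whenever some solution is interior to $C$.

*Proof* **Step 1: scales.** Put $X=R/\varepsilon$ and $T=T_\varepsilon$. By enlarging $R$, we may assume that $X$ exceeds any given constant. Define

$$p_1=8+2/\eta,\qquad p_2=p_1+20,\qquad\Lambda=X^{\delta/(p_2+9)},$$

$$\bar\tau=\min\{X,\ (\Lambda^{p_2}M\varepsilon)^{-1/(3a-1)}\}.$$

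It suffices to prove that $E\,T\le K\Lambda^9X^2\bar\tau^{\,a-2}$. If $\bar\tau<\Lambda$, this follows from Theorem 2.1. Otherwise let $\tau=\Lambda^{\bar\ell}$ be the largest integer power of $\Lambda$ not exceeding $\bar\tau$. Then $1\le\bar\ell\le(p_2+9)/\delta$ and

$$\tau\le X,\qquad M\varepsilon\tau^{3a-1}\le\Lambda^{-p_2}. \tag{11}$$

Put $N_0=\lceil\Lambda^8X^2\tau^{a-2}\rceil$. A *time* is an index $k<\min\{T,N_0\}$. A random set of times is *negligible* if its expected cardinality is $o(N_0)$ as $X\to\infty$, uniformly over all data satisfying the hypotheses.

We shall show that the set of all times is negligible. Then $\Pr(T\ge N_0)\le1/2$ for large $X$. The iterates form a Markov chain in $C\cap N(x^*,R)$, so this bound can be iterated. It gives $E\,T\le2N_0$, as required.

Put $\sigma_k=\|F'(x_k)g_k\|/\|g_k\|\le1$. For $0\le\ell\le\bar\ell$, say that a time $k$ has *level* $\ell$ if

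$$\sigma_k\le1/t\quad\text{and}\quad\|g_k\|\le\rho,\qquad\text{where } t=\Lambda^\ell,\quad\rho=\varepsilon(\tau/t)^{1-a/2}.$$

No time has level $\bar\ell$, since $\|g_k\|>\varepsilon$ for $k<T$. As $\bar\ell$ is bounded, it is enough to prove the following two statements and apply induction on $\ell$.

(I) For $0\le\ell\le\bar\ell$, the times with $\sigma_k\le1/t$ and $\|g_k\|>\rho$ are negligible.

(II) If $\ell<\bar\ell$ and the times not of level $\ell$ are negligible, then so are the times with $\sigma_k>1/(t\Lambda)$.

**Step 2: acceptable steps and the proof of (I).** For a time $k$, let $S_k$ be the set of $\alpha\in[\theta,\tau\varepsilon/\|g_k\|]$ that would pass (4). For every $\alpha$ in this interval, (A3) and (11) give

$$\left|\frac{\|F(x_k-\alpha g_k)-g_k\|}{\|g_k\|}-\alpha\sigma_k\right|\le\tfrac12M\alpha^2\|g_k\|\le M\varepsilon\tau^2\le\frac{\eta^2}{4}.$$

Consequently

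$$[\theta,y_k]\subset S_k\subset[\theta,(1+\eta)y_k],\qquad y_k=\min\Big\{\frac{\tau\varepsilon}{\|g_k\|},\ \frac{\eta-\eta^2/4}{\sigma_k}\Big\}. \tag{12}$$

All trial steps up to $\max\{\eta,y_k\}$ are accepted, so $E_kd_k^2\ge c\,y_k^{2-a}\|g_k\|^2$. At the times described in (I), this is at least

$$c\min\{(\tau\varepsilon)^{2-a}\|g_k\|^a,\ t^{2-a}\rho^2\}\ge c\,\tau^{2-a}\varepsilon^2.$$

By (7), the expected number of these times is at most $KX^2\tau^{a-2}=o(N_0)$. This proves (I).

**Step 3: good times.** Assume the hypothesis of (II), and put

$$W=\lceil t^a\Lambda^7\rceil,\qquad\omega_*=\frac1{t\Lambda^2}\ge\frac1{\tau\Lambda}.$$

Let $\mathcal B$ consist of $B_*$ and the bands $B(\omega)$ with $\omega=(1+\eta)^{-i}\ge1/(\tau\Lambda)$, $i=0,1,\dots$. It has $O(\log X)$ members.

Fix $B\in\mathcal B$, of scale $\omega$. At a time $j$, let $Y_j$ be the variable of Lemma 3.2 for $S_j$ and $\alpha_j$. At other indices put $Y_j=1$. A time of level $\ell$ has $y_j\ge\eta t/2\ge2\theta$, because $\tau\varepsilon/\rho\ge t$. Define

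$$Z_j=\begin{cases}Y_j\exp(c\,\omega^a\Lambda^{-2})&\text{if $j$ has level $\ell$ and }\omega>\omega_*,\\ Y_j&\text{otherwise.}\end{cases}$$

For small $c$, Lemma 3.2 and (12) give $E_jZ_j\le1$ and $E_j(1-Z_j)_+\le K\omega^a$.

Fix $h\le k$, and define $U_{k-h}=1$ and $U_{j+1}=\max\{1,Z_jU_j\}$. Since $U_j\ge1$, we have $U_{j+1}\le Z_jU_j+(1-Z_j)_+$. Therefore

$$E\max_{0\le h'\le h}\prod_{j=k-h'}^{k-1}Z_j=E\,U_k\le1+Kh\omega^a. \tag{13}$$

Call a time $k\ge3W$ *good* if it has the following properties.

(a) $d_j\le\tau\varepsilon$ for $k-W\le j<k$.

(b) For every $1\le h\le3W$, at least half of the indices $k-h,\dots,k-1$ have level $\ell$, and

$$\sum_{j=k-h}^{k-1}\alpha_j\le\Lambda h,\qquad\sum_{j=k-h}^{k-1}\Delta_j\le hM\varepsilon^2\tau^{2-a}.$$

(c) $\alpha_{k-h}\le\Lambda h^{1/a}$ for $1\le h\le W$.

(d) $\prod_{j=k-h}^{k-1}Z_j\le\Lambda^\eta(1+2h\omega^a)$ for every $B\in\mathcal B$ and $1\le h\le W$.

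The times that are not good are negligible. Indeed, $W\le2\tau^a\Lambda^7=o(N_0)$. By (7), at most $KX^2/\tau^2$ indices have $d_j>\tau\varepsilon$, so (a) excludes at most $KWX^2/\tau^2=o(N_0)$ times.

For (b), apply (F2) three times. Use the hypothesis of (II), the bound $E\alpha_j\le K$ (valid since $a>1$), and the bound $\sum_j\Delta_j\le MR^2/2$ from (7). If $M=0$, all $\Delta_j$ vanish.

For fixed $k$, (c) fails with probability at most $\Lambda^{-a}\sum_{h\le W}1/h=o(1)$. For (d), apply Markov's inequality to (13) with $h=\min\{2^i,W\}$, $i\ge0$. The probability of failure is at most $K\Lambda^{-\eta}\log^2X=o(1)$.

It remains to show that every good time $k$ has $\sigma_k\le1/(t\Lambda)$. The rest of the proof is deterministic.

**Step 4: products of step polynomials.** Fix a good time $k$. Put

$$A=F'(x_k),\qquad\Pi_h=\prod_{j=k-h}^{k-1}q_j,\qquad H(\lambda)=\frac{\lambda}{\lambda+2\omega_*},\qquad s=\lceil\sqrt\Lambda\,\rceil.$$

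We claim that, for large $X$, $0\le h\le W$ and $e=2,3$,

$$\|A^eH(A)^s\Pi_h(A)\|\le\Lambda^{p_1}(1+h)^{-e/a},\qquad\|AH(A)^s\Pi_W(A)\|\le X^{-3}. \tag{14}$$

By (A2), the numerical range of $A$ lies in the half-disc $\{|\lambda|\le1,\ \operatorname{Re}\lambda\ge0\}$. By (F1) and the maximum principle, it suffices to estimate the corresponding scalar functions on its boundary. That boundary is covered by the bands of $\mathcal B$ and the segment $\{iu:|u|\le1/(\tau\Lambda)\}$.

By (a), every accepted step with $k-W\le j<k$ lies in $S_j$. Hence $|q_j|^\eta\le Y_j$ on each band. Such a step also has $\alpha_j\le\tau$, so $|q_j|\le1$ on the segment.

On the segment and on the bands of scale at most $\omega_*$, we have $|H|\le1/2$. There (d) gives

$$|H^s\Pi_h|\le2^{-s}\Lambda(1+2W)^{1/\eta},$$

which tends to zero faster than any power of $1/X$.

On a band of scale $\omega>\omega_*$ we have $|H|\le1$, and (b) and (d) give

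$$|\Pi_h|\le\Lambda(1+2h\omega^a)^{1/\eta}\exp(-c\,h\omega^a\Lambda^{-2}). \tag{15}$$

For $h\ge1$, multiply by $\omega^e$ and maximize over the value of $h\omega^a$. The result is at most $K\Lambda^{7+2/\eta}h^{-e/a}$. The case $h=0$ is trivial. Finally, $W\omega^a\Lambda^{-2}\ge\Lambda^{5-2a}\ge\Lambda$, so for $h=W$ the bound (15) tends to zero faster than any power of $1/X$. This proves (14).

**Step 5: the nonlinear terms.** Put

$$v_j=g_k+A(x_j-x_k),\qquad\Phi(x)=F(x)-g_k-A(x-x_k).$$

Then $v_k=g_k$, $\|v_j\|\le3R$ and $\|\Phi(x)\|\le M\|x-x_k\|^2/2$. For an accepted step,

$$F(z_j)=(I-\alpha_jA)v_j-\alpha_jA\Phi(x_j)+\Phi(z_j).$$

Hence $v_{j+1}=q_j(A)v_j+r_j$, where

$$r_j=\alpha_j\beta_jA^2\Phi(x_j)-\beta_jA\Phi(z_j)+A(x_{j+1}-w_j).$$

For a rejected step the same recursion holds with $r_j=0$. Therefore

$$g_k=\Pi_W(A)v_{k-W}+\sum_{h=1}^W\Pi_{h-1}(A)r_{k-h}. \tag{16}$$

Let $j=k-h$ be an accepted step with $1\le h\le W$. By (b), at most $3h/2$ of the last $3h$ indices are not of level $\ell$. So some $i\in[k-3h,k-h)$ has $\|g_i\|\le\rho$. Lemma 2.2 and (b) show that $x_j$, $z_j$ and $x_k$ all lie within $K\Lambda h\rho$ of $x_i$. Thus

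$$\|\Phi(x_j)\|+\|\Phi(z_j)\|\le KM\Lambda^2h^2\rho^2.$$

By (14) and (c),

$$\|AH(A)^s\Pi_{h-1}(A)r_j\|\le K\Lambda^{p_1+3}M\rho^2\alpha_jh^{2-2/a}+\Lambda^{p_1}h^{-2/a}\Delta_j.$$

Sum over $h$ using (b). In the first term, $h^{2-2/a}\le W^{2-2/a}$. In the second, use summation by parts and $2/a>1$. The sum is at most

$$K\Lambda^{p_1+4}M\rho^2W^{3-2/a}+K\Lambda^{p_1}M\varepsilon^2\tau^{2-a}\le K\Lambda^{p_1+18}M\varepsilon^2\tau^{2-a}t^{4a-4}.$$

Since $t\le\tau$, (11) bounds this by $K\Lambda^{-2}\varepsilon/t$. By (14), the first term of (16) contributes at most $3RX^{-3}=3\varepsilon X^{-2}$. As $t\Lambda\le X$, we obtain for large $X$

$$\|AH(A)^sg_k\|\le\frac{\varepsilon}{2t\Lambda}\le\frac{\|g_k\|}{2t\Lambda}. \tag{17}$$

**Step 6: removing the filter.** Since $A$ is monotone, $\|(A+2\omega_*I)v\|\ge\|Av\|$ for all $v$, so $\|H(A)\|\le1$. Also

$$A\big(I-H(A)^s\big)=2\omega_*\sum_{i=1}^sH(A)^i.$$

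The norm of this matrix is at most $2s\omega_*\le1/(2t\Lambda)$ for large $X$. Together with (17), this gives $\|Ag_k\|\le\|g_k\|/(t\Lambda)$. Hence (II) holds, and (10) follows.

The last assertion of the theorem holds because $a\le2-\frac{2-a}{3a-1}=\frac{7a-4}{3a-1}$ for $1<a<2$. □

For the linear rate we use the error bound of [3].

**Assumption 3.1** There are $x^*\in C^*$, $r>0$ and $\mu\in(0,L]$ such that

$$\mu\operatorname{dist}(x,C^*)\le\|F(x)\|\qquad\text{for all }x\in N(x^*,r).$$

We write $\kappa=L/\mu$ and $x_\infty=\lim_kx_k$.

**Theorem 3.2** *Suppose that* (A1)-(A3) *and Assumption* 3.1 *hold, with $N(x^*,r)\subset C$. For every $\delta>0$ there is $r_1>0$ such that, for $x_0\in N(x^*,r_1)$ and all $k$,*

$$E\|x_k-x_\infty\|\le3\exp\big(-c\,k\,\kappa^{-a-\delta}\big)\operatorname{dist}(x_0,C^*).$$

*The constant $c$ depends only on $\gamma,a,\eta,\delta$.*

*Proof* Enlarge $M$ so that $1/M\le r/2$. Choose $r_1\le r/4$ with $M\mu r_1\le(2\kappa)^{1-3a}$. All iterates stay in $N(x^*,r_1)$. The solution $\bar x$ nearest to an iterate $x_j$ therefore satisfies $N(\bar x,1/M)\subset C$.

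If $x_j\notin C^*$, apply Theorem 3.1 from $x_j$, with $R=\operatorname{dist}(x_j,C^*)$ and $\varepsilon=\mu R/2$. Then $R/\varepsilon=2\kappa$, and the second term in (10) is at most the first. By Markov's inequality and the error bound, the distance to $C^*$ is halved within $N_1=\lceil K\kappa^{a+\delta}\rceil$ iterations with probability at least $1/2$.

This distance never increases, so

$$E\operatorname{dist}(x_k,C^*)\le(3/4)^{\lfloor k/N_1\rfloor}\operatorname{dist}(x_0,C^*).$$

Finally, $\|x_k-x_\infty\|\le2\operatorname{dist}(x_k,C^*)$, because later iterates are no farther than $x_k$ from the solution nearest to $x_k$. □

**Remark 3.1** Assumption 3.1 forces every zero of $F$ in $N(x^*,r)$ to be feasible. So if $x^*$ lies on the boundary of $C$, one may run the method with $C$ replaced by $R^n$. Theorem 3.2 applies to that run, its limit belongs to $C^*$, and the feasible points $P_C(x_k)$ converge at least as fast.

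## 4 Worst-case examples

We first show that the threshold (3) cannot be lowered, even by a step size rule that knows $F$ completely. Let $J$ be the rotation of $R^2$ through a right angle.

**Theorem 4.1** *Let $\gamma_0\in(0,2)$ and $\kappa\ge2$. There are a skew-symmetric matrix $A$, with singular values in $[1/\kappa,1]$, and a unit vector $x_0$ with the following property. Let $F(x)=Ax$ and $C=R^n$. Every sequence* (2) *in which $\alpha_k\ge0$, and either $\beta_k=0$ or $\beta_k\ge\gamma_0\alpha_k$, satisfies*

$$\|x_k\|\ge\exp\big(-K'k\,\kappa^{-a(\gamma_0)}\big),$$

*where $K'$ depends only on $\gamma_0$.*

*Proof* Write $b=a(\gamma_0)$ and $\psi=\psi_{\gamma_0}$. Let $\Omega$ have the law $\Pr(\Omega>u)=(\kappa u)^{-b}$, $u\ge1/\kappa$. By Lemma 3.1 and the single sign change of $\psi$, we have $\int_u^\infty\psi(x)x^{-1-b}dx\ge0$ for all $u\ge0$. Hence $E\psi(t\Omega)\ge0$ for all $t\ge0$.

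Round $\min\{\Omega,1\}$ to a variable $\omega$ with finitely many values in $[1/\kappa,1]$, changing the logarithm by at most $\kappa^{-b}$. Since $E(\log\Omega)_+=\kappa^{-b}/b$, we have $E|\log\omega-\log\Omega|\le2\kappa^{-b}$. The function $x\psi'(x)$ is bounded, so

$$E\psi(t\omega)\ge-K'\kappa^{-b}\qquad\text{for all }t\ge0.$$

Let $A$ be block diagonal, with one block $uJ$ for each value $u$ of $\omega$. Give $x_0$ squared norm $\Pr(\omega=u)$ in that block. Put $t_j=\sqrt{\alpha_j\beta_j/\gamma_0}$. Since $\beta_j^2\ge\gamma_0\alpha_j\beta_j$,

$$|q_j(iu)|^2=(1-\alpha_j\beta_ju^2)^2+\beta_j^2u^2\ge e^{2\psi(t_ju)}.$$

For any fixed sequence of steps, Jensen's inequality in $\omega$ now gives

$$\|x_k\|^2=E\prod_{j<k}|q_j(i\omega)|^2\ge\exp\Big(2\sum_{j<k}E\psi(t_j\omega)\Big)\ge\exp(-2K'k\kappa^{-b}).\qquad□$$

The theorem covers Algorithm 2.2 with $\gamma_0=\gamma$, and Algorithm 2.1 with $\gamma_0=\gamma(1-2\eta)$. Since $\|F(x_k)\|\ge\|x_k\|/\kappa$, it also shows that the exponent of the first term in (10) cannot be lowered below $a(\gamma_0)$. Table 1 lists the exponents approached as $a\downarrow a(\gamma)$ and $\delta\downarrow0$.

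**Table 1 Limiting exponents (rounded)**

| $\gamma$ | Exponent of $\kappa$ in Theorem 3.2 | Exponent of $1/\varepsilon$ in Theorem 3.1 |
|---|---|---|
| $1.8$ | $1.88$ | $1.97$ |
| $1$ | $3/2$ | $13/7$ |
| $0.1$ | $1.11$ | $1.62$ |
| $\downarrow0$ | $1$ | $3/2$ |

Two elementary problems show why unbounded trial steps and an interior solution are needed.

**Problem 1** Let $F(x)=Jx/\kappa$ and $C=R^2$. Here $0<\xi_k\le\alpha_k$. If $\alpha_k\le\bar\alpha$ for all $k$, then any relax factor in $(0,2)$ gives

$$\|x_{k+1}\|\ge(1-2\bar\alpha^2/\kappa^2)\|x_k\|.$$

Halving the error or the residual therefore takes order $\kappa^2$ iterations. With fixed parameters, both methods of [3] have trial steps on this problem that are bounded independently of $\kappa$.

**Problem 2** Let $F(u,v)=(0,v)$ and $C=\{(u,v):v\ge|u|/\kappa\}$. The only solution is the boundary point $0$. Start at the unit vector on the ray $v=u/\kappa$, $u>0$. An accepted step has $\alpha_k\le\eta$ and gives

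$$x_{k+1}=\Big(1-\frac{\beta_k(1-\alpha_k)}{1+\kappa^2}\Big)x_k.$$

For $\varepsilon=\|F(x_0)\|/2$, which is of order $1/\kappa$, both algorithms need order $\varepsilon^{-2}$ iterations, although $F$ is linear. So the hypothesis on $C$ in Theorem 3.1 cannot simply be dropped.

## 5 Conclusions

For monotone Lipschitz equations with a Lipschitz Jacobian and an interior solution, heavy-tailed trial steps and a spectral acceptance test take the hyperplane projection and extragradient methods below the $\varepsilon^{-2}$ barrier. No momentum, anchor or restart is used. Under a local error bound, the exponent of the condition number can be brought arbitrarily close to $a(\gamma)$. This is the best possible when the update step is at least $\gamma$ times the trial step.

The nonlinear exponent $(7a-4)/(3a-1)$ has not been shown to be optimal. For mappings that are merely Lipschitz, we prove only the classical bound of Theorem 2.1. The constants have not been optimized and deteriorate as $a\downarrow a(\gamma)$, and we make no claim about practical performance.
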